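\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Limits of High-Dimensional Gaussian Process\\ Bandit Optimization with Machine Learning Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

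\begin{document}
\maketitle

\begin{abstract}
Expensive black-box functions are often optimized over high-dimensional spaces with the help of a cheap, correlated prediction. When the number of evaluations is polynomial in the dimension $d$, the standard Gaussian process (GP) regret bounds are vacuous. We determine the optimal performance in this regime, including its leading constant, for isotropic H\"older kernels on the sphere. With $d^k\ll T\ll d^{k+1}$ evaluations, the best attainable function value is $(V+o(1))\sqrt d$, where $V$ is a variational formula that depends only on the kernel, the prediction correlation and the polynomial orders of the two query budgets. The converse holds for all adaptive algorithms, even with unlimited computation and arbitrary noiseless linear measurements. Without extra predictions and for $d\ll T\ll d^3$, the constant $V$ is the algorithmic threshold of spherical spin glasses, previously known to be a barrier for stable algorithms. For the squared exponential kernel there are two phase transitions. If the lengthscale is at least the radius of the sphere, any superlinear budget is asymptotically as good as knowing the function. Otherwise no polynomial budget is, even with unlimited access to an imperfect prediction. In the second case, for $d\ll T\ll d^3$, such a prediction improves the leading constant above a critical correlation in $(0,1)$ and has no effect on it below.
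\end{abstract}

\section{Introduction}

Searching for a good design, molecule or hypothesis usually means optimizing a costly function over an embedding space with hundreds of coordinates. A learned model can score candidates cheaply, but its scores are only correlated with the truth. Two questions follow: how good a point can be found with an affordable number of true evaluations, and how much does the model add?

\citet{chentong} formalize this setting by placing a joint Gaussian process (GP) prior, with correlation $\rho$, on the objective and the prediction. They improve the constant in the $\sqrt{T\beta_T\gamma_T}$ regret bound of GP-UCB \citep{srinivas}, and they ask how the prediction budget should be traded against the ground-truth budget. Their bound, like the sharper $\tilde O(\sqrt T)$ bounds of \citet{scarlett} and \citet{iwazaki}, is informative when $d$ is fixed and $T\to\infty$. It says nothing about the high-dimensional problems that motivate it. For a squared exponential or Mat\'ern kernel and $T$ polynomial in $d$, the information gain $\gamma_T$ is of order $T$.

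Meanwhile, probabilists study the same random functions under another name. An isotropic GP on a high-dimensional sphere is a mixed spherical spin glass. Its maximum is about $\OPT\sqrt d$ \citep{chensen,jt}, and efficient algorithms reach a value $\ALG\sqrt d$ that is often smaller \citep{subag21,sellke}. \citet{hs22} proved that algorithms that are Lipschitz in the random coefficients cannot pass $\ALG$. Their theorem does not cover Bayesian optimization, whose rules maximize acquisition functions globally and may be arbitrarily discontinuous. The resource that limits these rules is the number of queries.

We determine what that resource buys. Our main contributions are as follows:
\begin{itemize}
\item We give an exact formula for the best attainable value, and hence for the Bayes-optimal cumulative regret, when the ground-truth budget and the total prediction budget each lie between two consecutive powers of $d$. The prediction budget may also be unlimited (Theorem~\ref{thm:main}).
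\item We show that no algorithm making $o(d^3)$ adaptive linear measurements passes $\ALG$, while any $T\gg d$ noisy values suffice to reach it (Corollary~\ref{cor:alg}). To our knowledge, this is the first query lower bound at this threshold that covers all algorithms.
\item For the squared exponential kernel, we locate the lengthscale at which near-optimization with polynomially many queries becomes impossible. We also prove that predictions help only above a critical correlation (Corollary~\ref{cor:se}).
\end{itemize}

The main difficulty is the converse. We show that every query algorithm can be described by a bounded number of nearly orthogonal moves, and that in each long move it gains only from Taylor coefficients of an order that it can afford to learn. Earlier work, and the ideas that we take from it, are discussed in Appendix~\ref{app:related}.

\section{Problem Statement and Preliminaries}

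The domain is the unit sphere $\mathcal X\subset\R^d$, as for normalized embeddings. The ground-truth oracle returns $f(x)$ plus $\mathcal N(0,\eta^2)$ noise. The prediction oracle returns $f^{\ML}(x)$ plus $\mathcal N(0,\eta_{\ML}^2)$ noise. All noises are independent. In each of $T$ online rounds the algorithm chooses $x_t$ and sees both oracles there. It may also make $n$ extra prediction queries, offline or between rounds. Algorithms may be adaptive and randomized, and their running time is unrestricted.

\paragraph{Objective} We study the value $f(\hat x)$ of a final recommendation $\hat x\in\mathcal X$ and the cumulative regret $R_T=\sum_{t\le T}(\max_{\mathcal X}f-f(x_t))$. Expectations include the prior. All limits are as $d\to\infty$, with the kernel, the correlation and the noise levels fixed.

\paragraph{Gaussian Process Model} As in \citet{chentong}, $f=\rho f^{\ML}+\sqrt{1-\rho^2}\,g$, where $f^{\ML}$ and $g$ are independent centered GPs with the same kernel $K$.

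\begin{assumption}\label{ass}
$K(x,x')=\xi(\ip{x}{x'})$, where $\xi(t)=\sum_{p\ge0}a_pt^p$ is nonconstant, $a_p\ge0$ and $\xi(1)=1$. Moreover $1-\xi(t)\le C(1-t)^c$ on $[-1,1]$ for some $C,c>0$.
\end{assumption}

By \citet{schoenberg}, every continuous isotropic kernel that is valid in all dimensions has such an expansion. The assumption therefore covers the squared exponential, rational quadratic and all Mat\'ern kernels. We realize the processes as
\[
f^{\ML}(x)=\sum_p\sqrt{a_p}\,\ip{\theta^1_p}{x^{\otimes p}},\qquad g(x)=\sum_p\sqrt{a_p}\,\ip{\theta^2_p}{x^{\otimes p}},
\]
where the tensors $\theta_p^\nu$ have independent standard normal entries. This extends them to the unit ball. We call $\theta^1$ and $\theta^2$ the two \emph{sources}.

\paragraph{Notations} We write $|\cdot|$ for the Euclidean norm and $a\ll b$ for $a/b\to0$. A \emph{mixture} is a power series $\chi(r)$ with nonnegative coefficients. For a polynomial mixture, define
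\begin{equation}\label{eq:G}
G(\chi,\Delta)=\inf_\phi\ \frac12\Big[\chi'(0)\phi(0)+\int_0^\Delta\Big(\chi''(r)\phi(r)+\frac1{\phi(r)}\Big)dr\Big],
\end{equation}
where $\phi$ ranges over positive, continuous, nonincreasing, concave functions on $[0,\Delta]$. For other mixtures, $G$ is the increasing limit over truncations. This is the Crisanti--Sommers formula: a GP with kernel $\chi(\ip y{y'})$ has maximum about $G(\chi,\Delta)\sqrt d$ on $\{|y|^2=\Delta\}$ (Appendix~\ref{app:formulas}). In particular, $\E\max_{\mathcal X}f/\sqrt d\to\OPT\triangleq G(\xi,1)$.

Fix an integer $k\ge1$ and $k'\in\{k,k+1,\dots,\infty\}$. These will be the orders of the two budgets. Put $\omega_j=1$ for $j\le k$, $\omega_j=\rho^2$ for $k<j\le k'$, and $\omega_j=0$ for $j>k'$. Define
\begin{equation}\label{eq:zeta}
\zeta_q(r)=\sum_{j\ge2}\omega_j\frac{\xi^{(j)}(q)}{j!}r^j,\qquad H(q,q')=\xi'(q')-\xi'(q)-\zeta_q'(q'-q)\ge0 .
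\end{equation}
For a partition $0=q_0<\dots<q_L=1$, let $\Delta_i=q_{i+1}-q_i$, $H_0=\xi'(0)$ and $H_i=H(q_{i-1},q_i)$. Our limiting constant is
\begin{equation}\label{eq:V}
V_{k,k'}(\rho)\triangleq\sup_{L,\ 0=q_0<\dots<q_L=1}\ \sum_{i=0}^{L-1}G\big(H_i\,r+\zeta_{q_i}(r),\ \Delta_i\big).
\end{equation}
We call the sum the \emph{value} of the partition and $H_i$ the \emph{field} of step $i$.

\section{The Taylor Ascent Algorithm}

Algorithm~\ref{alg} walks from the origin to the sphere in orthogonal steps, in the manner of \citet{subag21}. Let $f_j(m;y)$ be the term of degree $j$ in the expansion of $y\mapsto f(m+y)$, and define $f_j^{\ML}$ likewise. A term of degree $j$ has order $d^j$ coefficients. The part of the landscape that the budgets make \emph{visible} from $m$ is therefore
\begin{equation}\label{eq:J}
J(m;y)=\sum_{j=1}^kf_j(m;y)+\rho\sum_{j=k+1}^{k'}f_j^{\ML}(m;y).
\end{equation}

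\paragraph{Offline Stage Design} If $k'=k$, no extra predictions are needed. If predictions are unlimited, the algorithm runs with a large finite $k'$. It can then answer all of its prediction queries from a table built offline by repeated queries on a fine net, as in \citet{chentong}. If $k<k'<\infty$, it makes prediction queries between rounds.

\paragraph{Online Stage Design} At a point $m_i$ with $|m_i|^2=q_i$, the algorithm estimates $J(m_i;\cdot)$ on the subspace $E_i$ orthogonal to its earlier steps, and nearly maximizes the estimate. The nonlinear part of this polynomial has mixture $\zeta_{q_i}$. Its linear part contains a fresh Gaussian vector with variance $H_i$ per coordinate, produced by terms that were invisible from $m_{i-1}$. This explains the summands of \eqref{eq:V}. The iterates lie inside the ball, but every query lies on $\mathcal X$.

\begin{algorithm}[t]
\caption{Taylor Ascent}\label{alg}
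\begin{algorithmic}[1]
\STATE \textbf{Input:} partition $(q_i)_{i\le L}$, finite orders $k\le k'$, sample sizes $M,M'$, parameter $\beta$.
\STATE $m_0\leftarrow0$, $E_0\leftarrow\R^d$
\FOR{$i=0,\dots,L-1$}
\STATE Query the ground truth at $M$ points $m_i+\sqrt{1-q_i}\,u$, with unit vectors $u\in E_i$ from Lemma~\ref{lem:est}.
\STATE If $k'>k$, query the prediction at $M'$ such points.
\STATE From these data, form the linear estimate $\hat J_i$ of $J(m_i;\cdot)$ given by Lemma~\ref{lem:est}.
\STATE Draw $\delta_i$ from $S_i=\{y\in E_i:|y|^2=\Delta_i\}$ with density proportional to $\exp(\beta\sqrt d\,\hat J_i(y))$.
\STATE $m_{i+1}\leftarrow m_i+\delta_i$, $E_{i+1}\leftarrow E_i\cap\delta_i^\perp$
\ENDFOR
\STATE Recommend $\hat x=m_L$ and play it in all remaining rounds.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}

The main result says that no algorithm improves on Taylor Ascent at leading order.

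\begin{theorem}[Optimal Value]\label{thm:main}
Let Assumption~\ref{ass} hold, let $\rho\in[-1,1]$, and write $V=V_{k,k'}(\rho)$.
\begin{enumerate}
\item[(a)] Suppose that $T\ll d^{k+1}$ and, if $k'<\infty$, that $n\ll d^{k'+1}$. Then every algorithm satisfies
\[
f(\hat x)\le(V+o_P(1))\sqrt d\qquad\text{and}\qquad\limsup_{d\to\infty}\E f(\hat x)/\sqrt d\le V .
\]
This remains true if the algorithm makes $o(d^{k'+1})$ noiseless linear measurements of $\theta^1$ and $o(d^{k+1})$ of $\theta^2$, chosen adaptively and arbitrarily.
\item[(b)] Suppose that $T\gg d^k$ and that $n\gg d^j$ for every integer $j$ with $k<j\le k'$. For every $\varepsilon>0$, Algorithm~\ref{alg} with suitable inputs finds $\hat x$ within $o(T)$ rounds and $n$ extra predictions, and $\liminf_{d\to\infty}\E f(\hat x)/\sqrt d\ge V-\varepsilon$.
\end{enumerate}
When both sets of conditions hold, the Bayes-optimal cumulative regret is
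\[
\inf_{\mathrm{algorithms}}\E R_T=\big(\OPT-V_{k,k'}(\rho)+o(1)\big)\,T\sqrt d .
\]
\end{theorem}

\begin{proof}
Part (a) is proved in Appendix~\ref{app:upper} and the rest in Appendix~\ref{app:lower}.
\end{proof}

The optimal value is thus a staircase in the two budget exponents, and it does not depend on the noise levels. The lowest steps have a closed form. Let $q_\star$ minimize $\xi'(q)/q$ on $(0,1]$, with $q_\star=0$ if $\xi'(0)=0$. The algorithmic threshold of the spin glass literature is
\[
\ALG\triangleq\sqrt{q_\star\xi'(q_\star)}+\int_{q_\star}^1\sqrt{\xi''(q)}\,dq .
\]

\begin{corollary}[The Subcubic Plateau]\label{cor:alg}
$V_{k,k'}(\rho)$ is nondecreasing in $k$, $k'$ and $|\rho|$, and tends to $\OPT$ as $k\to\infty$. If $k'\le2$, then $V_{k,k'}(\rho)=\ALG$.
\end{corollary}

For a smooth kernel, a gradient is $d$ linear measurements and a Hessian is at most $d^2$. So no method that uses $o(d^2)$ exact gradients or $o(d)$ exact Hessians passes $\ALG$. Also, when $d\ll T\ll d^3$, any $o(d^3)$ extra predictions leave the leading constant unchanged, however accurate they are.

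\section{Application to the Squared Exponential Kernel}

Let $K(x,x')=\exp(-|x-x'|^2/(2\ell^2))$, so that $\xi(t)=e^{(t-1)/\ell^2}$.

\begin{corollary}[Two Phase Transitions]\label{cor:se}
\leavevmode
\begin{enumerate}
\item[(i)] If $\ell\ge1$, then $\ALG=\OPT=1/\ell$.
\item[(ii)] If $\ell<1$, then $\ALG=2-e^{(1-\ell^{-2})/2}$, and $V_{k,\infty}(\rho)<\OPT$ for every finite $k$ and every $|\rho|<1$.
\item[(iii)] If $\ell<1$ and $k\in\{1,2\}$, there is $\rho_c=\rho_c(k,\ell)\in(0,1)$ such that $V_{k,\infty}(\rho)=\ALG$ for $|\rho|<\rho_c$ and $V_{k,\infty}(\rho)>\ALG$ for $|\rho|>\rho_c$.
\end{enumerate}
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}. Rescale the sphere to radius $\sqrt d$, so that coordinates have unit size. Then (i) and (ii) say that some polynomial budget finds a $(1-o(1))$-optimal point if and only if the lengthscale is at least $\sqrt d$. This is a sharp counterpart of the empirical advice to scale lengthscales with $\sqrt d$ \citep{hvarfner}. Part (iii) contrasts with the fixed-dimension bound of \citet{chentong}, in which offline data improve the guarantee for every $\rho\ne0$. Here complete knowledge of a weakly correlated prediction has no first-order value.

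\section{Conclusions}

We have found the Bayes-optimal value and regret of high-dimensional GP optimization with predictions, to leading order. Each budget matters through the degree of the Taylor polynomial that it can learn.

The results are asymptotic and concern isotropic kernels on the sphere. At the critical budgets $T\asymp d^k$ they only bracket the answer. Algorithm~\ref{alg} is efficient in queries, but we do not expect its sampling step to run in polynomial time when $V>\ALG$. For $k<k'<\infty$ it interleaves the two oracles. If all extra predictions must be collected in advance, the converse still applies, and we do not know whether it is tight.

\section*{Impact Statement}

This work is theoretical and reports no experiments. It may help practitioners judge when further evaluations or a surrogate model are worth their cost. We see no specific ethical risks.

\begin{thebibliography}{99}
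\bibitem[Angelopoulos et~al.(2023)]{ppi} A.~Angelopoulos, S.~Bates, C.~Fannjiang, M.~Jordan and T.~Zrnic. Prediction-powered inference. \emph{Science}, 2023.
\bibitem[Batson et~al.(2012)]{bss} J.~Batson, D.~Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 2012.
\bibitem[Benning(2025)]{benning} F.~Benning. A distributional view of high dimensional optimization. arXiv:2507.16315, 2025.
\bibitem[Chen and Sen(2017)]{chensen} W.-K.~Chen and A.~Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. \emph{Comm. Math. Phys.}, 2017.
\bibitem[Chen and Tong(2026)]{chentong} X.~J.~Chen and Y.~Tong. Gaussian process bandit optimization with machine learning predictions and application to hypothesis generation. arXiv:2601.22315, 2026.
\bibitem[El~Alaoui and Montanari(2022)]{eam} A.~El~Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inf. Theory}, 2022.
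\bibitem[El~Alaoui et~al.(2021)]{ams} A.~El~Alaoui, A.~Montanari and M.~Sellke. Optimization of mean-field spin glasses. \emph{Ann. Probab.}, 2021.
\bibitem[Eldan(2020)]{eldan} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 2020.
\bibitem[Gamarnik et~al.(2020)]{gjw} D.~Gamarnik, A.~Jagannath and A.~Wein. Low-degree hardness of random optimization problems. \emph{FOCS}, 2020.
\bibitem[Ghorbani et~al.(2021)]{gmmm} B.~Ghorbani, S.~Mei, T.~Misiakiewicz and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 2021.
\bibitem[Guo et~al.(2005)]{gsv} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem[Huang and Sellke(2022)]{hs22} B.~Huang and M.~Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. \emph{FOCS}, 2022.
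\bibitem[Huang and Sellke(2023a)]{hs23a} B.~Huang and M.~Sellke. Algorithmic threshold for multi-species spherical spin glasses. Preprint, 2023.
\bibitem[Huang and Sellke(2023b)]{hs23b} B.~Huang and M.~Sellke. A constructive proof of the spherical Parisi formula. Preprint, 2023.
\bibitem[Huang et~al.(2026)]{aux} W.~Huang, Q.~Feng, R.~Zhu and C.~Hua. Gaussian process bandits with paired auxiliary observations. arXiv:2610.24737, 2026.
\bibitem[Hvarfner et~al.(2024)]{hvarfner} C.~Hvarfner, E.~Hellsten and L.~Nardi. Vanilla Bayesian optimization performs great in high dimensions. \emph{ICML}, 2024.
\bibitem[Iwazaki(2025)]{iwazaki} S.~Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. \emph{NeurIPS}, 2025.
\bibitem[Jagannath and Tobasco(2017)]{jt} A.~Jagannath and I.~Tobasco. Low temperature asymptotics of spherical mean field spin glasses. \emph{Comm. Math. Phys.}, 2017.
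\bibitem[Scarlett(2018)]{scarlett} J.~Scarlett. Tight regret bounds for Bayesian optimization in one dimension. \emph{ICML}, 2018.
\bibitem[Schoenberg(1942)]{schoenberg} I.~J.~Schoenberg. Positive definite functions on spheres. \emph{Duke Math. J.}, 1942.
\bibitem[Sellke(2024)]{sellke} M.~Sellke. Optimizing mean field spin glasses with external field. \emph{Electron. J. Probab.}, 2024.
\bibitem[Singhvi et~al.(2026)]{singhvi} P.~Singhvi, Y.~Zou and A.~Bhattacharjee. Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718, 2026.
\bibitem[Srinivas et~al.(2010)]{srinivas} N.~Srinivas, A.~Krause, S.~Kakade and M.~Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{ICML}, 2010.
\bibitem[Subag(2021)]{subag21} E.~Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.}, 2021.
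\bibitem[Subag(2024)]{subag24} E.~Subag. Free energy landscapes in spherical spin glasses. \emph{Duke Math. J.}, 2024.
\bibitem[Takeno and Iwazaki(2026)]{takeno} S.~Takeno and S.~Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.
\bibitem[Talagrand(1996)]{talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 1996.
\bibitem[W\"uthrich et~al.(2021)]{wuthrich} M.~W\"uthrich, B.~Sch\"olkopf and A.~Krause. Regret bounds for Gaussian-process optimization in large domains. \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

The Bayesian analysis of GP bandits starts from the information-gain bound of \citet{srinivas}. In fixed dimension it has been improved to $\tilde O(\sqrt T)$ for smooth kernels \citep{scarlett,iwazaki,takeno}. \citet{chentong} and \citet{aux} add cheap auxiliary data, in the spirit of prediction-powered inference \citep{ppi}, and bound the regret of specific algorithms. We use the joint prior of \citet{chentong} and determine the optimum over all algorithms when $d$ grows.

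Several works treat domains that are too large to search. \citet{wuthrich} bound the simple regret of variants of expected improvement and UCB. \citet{benning} studies first-order methods on isotropic Gaussian functions. \citet{singhvi} compute the exact Bayes regret of Gaussian linear bandits with horizon proportional to $d$. None of these gives the optimal value for nonlinear kernels.

In spin glass theory, $\ALG$ is attained by Hessian ascent and by message passing \citep{subag21,ams,sellke}. Lower bounds rest on overlap gap properties and apply to stable algorithms, such as Lipschitz maps and low-degree polynomials \citep{gjw,hs22,hs23a}. Those results and ours are incomparable. A stable algorithm may read every coefficient, whereas a query algorithm may be arbitrarily unstable. The degree-by-degree staircase is known for kernel regression from random samples \citep{gmmm}. For optimization the answer differs, because adaptive queries exploit terms of every degree already when $T\gg d$.

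Our proofs build on several known ideas. Bounding the energy along a path of orthogonal increments is due to \citet{subag24}, and \citet{hs23a} use it to prove hardness. Lemma~\ref{lem:flat} extends the Gaussian-channel decomposition of \citet{eldan} and \citet{eam} from covariances to higher tensor powers. Lemma~\ref{lem:transport} applies the coupling of \citet{talagrand} in an adaptive basis. Lemma~\ref{lem:robust} is a version, with a fresh field, of the superexponential lower tail studied by \citet{hs23b}. Lemma~\ref{lem:est} uses the barrier method of \citet{bss}. The main new step is Lemma~\ref{lem:chain}, which extracts a path from an arbitrary query algorithm.

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:upper}

Facts (F1)--(F5) and Lemma~\ref{lem:refine} are collected in Appendix~\ref{app:formulas}. ``With high probability'' means with probability tending to one.

\subsection{Decomposing the Objective}

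Write $k_1=k'$ and $k_2=k$. Expanding $(m+y)^{\otimes p}$ gives a sum of \emph{words}, that is, tensor products of the letters $m$ and $y$. In source $\nu$, the polynomial $J(m;y)$ consists of the words with between $1$ and $k_\nu$ letters $y$. The remainder
\[
\Rem(m;y)=f(m+y)-f(m)-J(m;y)
\]
consists of the words with more than $k_\nu$ letters $y$. When $m=a+b$, we split
\begin{equation}\label{eq:split}
J(a+b;y)=\ip{\nabla_bJ(a;b)}{y}+\Gamma(a,b;y)+J_{\ge2}(a+b;y).
\end{equation}
Here $\Gamma$ consists of the words with one letter $y$, at least $k_\nu$ letters $b$, and all other letters $a$. The term $J_{\ge2}$ is the nonlinear part of $J$.

Fix $a\perp b$ and restrict $y$ to $\{a,b\}^\perp$. Distinct words are then orthogonal. Counting them shows that $\Gamma$ and $J_{\ge2}$ are independent isotropic GPs with respective mixtures
\begin{equation}\label{eq:cov}
H(|a|^2,|a+b|^2)\,r\qquad\text{and}\qquad\zeta_{|a+b|^2}(r).
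\end{equation}

For the rest of this appendix we make three reductions.

First, an oracle call can be simulated by one noiseless linear measurement of each source. We may therefore assume that the algorithm makes $N_\nu=o(d^{k_\nu+1})$ such measurements of source $\nu$. Let $U$ be its internal randomness and $X=\hat x$ its output.

Second, we may assume that $\xi$ is a polynomial of degree $p_0$, no longer normalized. Indeed, put the coefficients of degree above $p_0$ into $U$. By (F2), their contribution to $f(X)/\sqrt d$ is arbitrarily small in $L^1$ for large $p_0$. Truncating $\xi$ does not increase \eqref{eq:V}, because it decreases every $H_i$ and every coefficient of $\zeta_q$. If $k_\nu\ge p_0$, let the algorithm read all $O(d^{p_0})$ coefficients of source $\nu$, and set $k_\nu=p_0$. Now $N=N_1+N_2$ is polynomial in $d$, and $\theta=(\theta^1,\theta^2)$ is a finite standard Gaussian vector.

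Third, conjugating the algorithm by a uniformly random rotation preserves the law of $f(X)$. So we may assume that $X$ is uniform on the sphere.

\subsection{Flattening the Posterior of the Output}

This subsection and the next apply to any standard Gaussian $\theta$ in a finite sum of tensor powers of $\R^d$, of degrees at most $p_0$. They apply to any unit vector $X$ that is a function of $\theta$ and independent randomness.

Fix a sequence $\epsilon\to0$ with $\epsilon\ge d^{-1/2}$, and put $\kappa=1/\log(1/\epsilon)$. For the algorithm above we take $\epsilon\ge\max_\nu N_\nu/d^{k_\nu+1}$. A deterministic sequence is \emph{tiny} if it is $O(\epsilon^c)$ for some $c>0$. A tiny sequence divided by a power of $\kappa$ is still tiny. A \emph{channel of strength $s$} is the vector $\sqrt{sd}\,X+Z$, where $Z$ is a fresh standard Gaussian vector.

Let $\cG$ be a $\sigma$-field, with \emph{mean} $m=\E[X\mid\cG]$, and let $D=X-m$. We call $\cG$ \emph{flat} if the following holds for $1\le j\le p_0$. Whenever $0\preceq A\preceq I$ is a $\cG$-measurable operator on $(\R^d)^{\otimes j}$ and $\tr A/d^j$ is bounded by a tiny sequence,
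\begin{equation}\label{eq:flat}
\E\ip{D^{\otimes j}}{AD^{\otimes j}}\text{ is tiny.}
\end{equation}
Let $\Sigma=\E[DD^\top\mid\cG]$. Applying the case $j=1$ to the projection onto a top eigenvector of $\Sigma$ shows that $\E\|\Sigma\|$ is tiny. For a conditionally independent copy $D'$, we have $\E\ip D{D'}^2=\E\tr\Sigma^2\le\E\|\Sigma\|$. Hence the case $j=1$ alone implies that
\begin{equation}\label{eq:mom}
\E\big|\E[D^{\otimes j}\mid\cG]\big|^2=\E\ip D{D'}^j\text{ is tiny for every }j\ge1 .
\end{equation}

\begin{lemma}[Flattening]\label{lem:flat}
Let $\cG^0$ be any $\sigma$-field and let $\bar s\in\{\kappa,\kappa^3\}$. Adjoining a channel of a suitable deterministic strength $s\le\bar s$ gives a flat $\sigma$-field $\cG$. Moreover, a further channel of strength $u$ moves the mean by at most $p_0u/\bar s$ in mean square.
\end{lemma}

\begin{proof}
Let $e(s)=\sum_{j=1}^{p_0}\E|\E[X^{\otimes j}\mid\cG^0,Y_s]|^2$, where $Y_s$ is a channel of strength $s$. This function is continuous and takes values in $[0,p_0]$. Choose $s\ge0$ to maximize $e(s)-p_0s/\bar s$. Then $s\le\bar s$.

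Independent channels are equivalent to one channel with the total strength. So if $\cG^+$ adjoins to $\cG$ channels of total strength $u$, then
\begin{equation}\label{eq:stable}
\sum_{j=1}^{p_0}\E\big|\E[X^{\otimes j}\mid\cG^+]-\E[X^{\otimes j}\mid\cG]\big|^2=e(s+u)-e(s)\le p_0u/\bar s .
\end{equation}
This proves the last claim. Expanding $D=X-m$ gives the same bound for $D^{\otimes j}$, up to a constant.

We prove \eqref{eq:flat} by induction on $j$. Let $\cG^+$ adjoin $j$ channels of strength $u$. They reveal $\tilde D_a=D+Z_a/\sqrt{ud}$ for $a=1,\dots,j$. Since the $Z_a$ are independent and centered,
\[
\E\big|A^{1/2}(\tilde D_1\otimes\dots\otimes\tilde D_j-D^{\otimes j})\big|^2=\sum_{\emptyset\ne S\subseteq\{1,\dots,j\}}u^{-|S|}\,\E\ip{D^{\otimes(j-|S|)}}{A_SD^{\otimes(j-|S|)}},
\]
where $A_S$ is $d^{-|S|}$ times the partial trace of $A$ over the factors in $S$. We have $0\preceq A_S\preceq I$ and $\tr A_S/d^{j-|S|}=\tr A/d^j$. So each expectation on the right is tiny, by hypothesis if $|S|=j$ and by induction otherwise. These expectations do not depend on $u$. Take $u=\epsilon^c$ with $c>0$ small enough that the whole sum is tiny.

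Then $A^{1/2}D^{\otimes j}$ is within tiny $L^2$ distance of a $\cG^+$-measurable vector, and hence of its conditional expectation given $\cG^+$. By \eqref{eq:stable}, it is also within tiny distance of $A^{1/2}\E[D^{\otimes j}\mid\cG]$. This last vector is zero for $j=1$, and is tiny in $L^2$ for $j\ge2$ by \eqref{eq:mom}.
\end{proof}

\begin{lemma}[Increments avoid low-rank maps]\label{lem:incr}
Let $\cG\subseteq\cG'$ be flat, with means $m$ and $m'$, and let $\delta=m'-m$. Let $B$ be a $\cG$-measurable linear map on $(\R^d)^{\otimes j}$, $1\le j\le p_0$, with bounded norm and with $\operatorname{rank}B/d^j$ bounded by a tiny sequence. Then $\E|B\delta^{\otimes j}|^2$ is tiny. In particular, $\ip v\delta=o_P(1)$ for every bounded $\cG$-measurable vector $v$.
\end{lemma}

\begin{proof}
By \eqref{eq:flat} for a multiple of $B^\top B$, the vector $B(X-m)^{\otimes j}$ is tiny in $L^2$. So is its conditional expectation given $\cG'$. Write $X-m=\delta+(X-m')$ and apply \eqref{eq:mom} to $\cG'$. This shows that $\E[(X-m)^{\otimes j}\mid\cG']-\delta^{\otimes j}$ is tiny in $L^2$.
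\end{proof}

Any $\sigma$-field that determines $X$ is flat, so the lemma includes the case $\delta=X-m$.

\subsection{Bounding a Single Increment}

An \emph{experiment} consists of a random variable $W$, called the advice, and finitely many linear measurements of $\theta$. Each measurement vector is a function of $W$ and the earlier answers. The advice may depend on $\theta$, but its mutual information must satisfy $I(W;\theta)=O(\kappa d)$. We identify the experiment with the $\sigma$-field $\cG$ generated by $W$ and the answers. We write $P$ for the projection onto the span of the measurement vectors.

\begin{lemma}[Removing selection bias]\label{lem:transport}
Let $\cG$ be an experiment and let $Q$ be a $\cG$-measurable variable with at most $(C/\kappa)^{2d}$ values. Then $\theta=\theta^0+w+w'$, where
\begin{itemize}
\item $\theta^0$ is standard Gaussian and independent of $Q$;
\item $w=Pw$ is $\cG$-measurable and $\E|w|^2=O(d\log(1/\kappa))$;
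\item $\E|w'|^2=O(\kappa d)$.
\end{itemize}
\end{lemma}

\begin{proof}
Apply Gram--Schmidt to the measurement vectors, skipping redundant ones, and then to a fixed basis. This gives an orthonormal basis $(\psi_t)$ whose first $t_0$ elements span the range of $P$. Put $z_t=\ip\theta{\psi_t}$. Both $\psi_t$ and the event $\{t\le t_0\}$ are determined by $(W,z_{<t})$. For each fixed value of $W$, the map $\theta\mapsto z$ is a bijection that preserves the standard Gaussian measure.

Let $\mathrm{KL}_t$ be the relative entropy of the law of $z_t$ given $(W,Q,z_{<t})$ with respect to $\mathcal N(0,1)$. The chain rule gives
\[
\textstyle\E\sum_t\mathrm{KL}_t=I(W,Q;\theta)=O(d\log(1/\kappa)).
\]
On $\{t>t_0\}$, the variable $Q$ is a function of $(W,z_{<t})$. So the chain rule without $Q$ gives $\E\sum_{t>t_0}\mathrm{KL}_t\le I(W;\theta)$.

Let $z_t^0$ be the image of $z_t$ under the monotone map from its conditional law to $\mathcal N(0,1)$. The one-dimensional inequality of \citet{talagrand} bounds the conditional expectation of $(z_t-z_t^0)^2$ by $2\mathrm{KL}_t$. Set $\theta^0=\sum_tz_t^0\psi_t$. Let $w$ and $w'$ be the sums of $(z_t-z_t^0)\psi_t$ over $t\le t_0$ and over $t>t_0$. They have the stated properties.

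Finally, fix a vector $v$ and condition on $(W,Q)$. The sum $\ip{\theta^0}v=\sum_tz_t^0\ip{\psi_t}v$ has conditionally centered Gaussian increments whose variances add up to $|v|^2$. It is therefore $\mathcal N(0,|v|^2)$.
\end{proof}

A \emph{word polynomial} is a map into the space of $\theta$ whose components are linear combinations of words in its arguments, with coefficients independent of $d$. For such a map $\Psi$, fact (F1) shows that $\ip\theta\Psi$ is $C\sqrt d$-Lipschitz on bounded sets with high probability.

\begin{lemma}[Gain from one increment]\label{lem:step}
Let $\cG$ be an experiment, and let $a,b$ be $\cG$-measurable with $|a|,|b|\le2$.
\begin{enumerate}
\item[(i)] If $\Psi(a,b)$ is a word polynomial and $\E|P\Psi(a,b)|^2$ is tiny, then $\ip\theta{\Psi(a,b)}=o_P(\sqrt d)$.
\item[(ii)] Let $\cG\subseteq\cG'$ be flat, let $\delta$ be the increment of their means, and suppose that $\ip ab=o_P(1)$. Let $\Psi(a,b;y)$ be a word polynomial all of whose words contain $y$. For orthogonal $a,b$, let $\chi_{|a|^2,|b|^2}$ denote the mixture of $y\mapsto\ip\theta{\Psi(a,b;y)}$ on $\{a,b\}^\perp$. Then
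\[
\ip\theta{\Psi(a,b;\delta)}\le\sqrt d\,\big[G(\chi_{|a|^2,|b|^2},|\delta|^2)+o_P(1)\big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Round $(a,b)$ to a point $Q$ of a $\kappa$-net. This changes $\ip\theta\Psi$ by $o_P(\sqrt d)$. Apply Lemma~\ref{lem:transport}. The vector $\theta^0$ contributes $O_P(1)$, and $w'$ contributes $O_P(\sqrt{\kappa d})$. The vector $w$ contributes at most $|w|(|P\Psi(a,b)|+C\kappa)=o_P(\sqrt d)$.

(ii) The pair $(a,b)$ is within $|\ip ab|^{1/2}$ of an orthogonal pair: either set $a$ to zero or project $b$ away from $a$. Round it to a point $Q$ of a $\kappa$-net of orthogonal pairs, again at a cost of $o_P(\sqrt d)$, and apply Lemma~\ref{lem:transport}. The contribution of $w'$ is $o_P(\sqrt d)$. Since $w$ and $Q$ are $\cG$-measurable, Lemma~\ref{lem:incr} with maps of rank one shows that $\ip{w/|w|}{\Psi(Q;\delta)}$ is tiny in $L^2$. So $w$ also contributes $o_P(\sqrt d)$.

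By Lemma~\ref{lem:incr} again, $\delta$ is within $o_P(1)$ of the orthogonal complement of the two vectors of $Q$. On that complement, and conditionally on $Q$, the process $\ip{\theta^0}{\Psi(Q;\cdot)}$ is an isotropic GP. The claim follows from the uniform convergence and continuity in (F4).
\end{proof}

\subsection{Extracting a Path from an Arbitrary Algorithm}

We reveal the algorithm's transcript one measurement at a time and follow the mean of $X$. This mean can jump, which is the obstacle to stability arguments. We use a channel to detect each jump in advance and stop just before it. The measurement that causes the jump has then already been chosen, so Lemma~\ref{lem:incr} applies to it.

\begin{lemma}[Path decomposition]\label{lem:chain}
Fix $\alpha\in(0,1)$ and let $L=\lceil256/\alpha^3\rceil$. There are flat experiments $\cG_0\subseteq\dots\subseteq\cG_L$, with means $m_i$, such that
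\begin{enumerate}
\item[(i)] $|m_0|=o_P(1)$ and $\E|X-m_L|^2\le2\alpha+o(1)$;
\item[(ii)] the polynomial $J(m_i;\cdot)$ is $\cG_{i+1}$-measurable;
\item[(iii)] $\Rem(m_i;m_{i+1}-m_i)\le\sqrt d\,(C\sqrt\alpha+o_P(1))$, where $C$ depends only on $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} We build $\cG_0\subseteq\tilde\cG_0\subseteq\cG_1\subseteq\dots\subseteq\cG_L\subseteq\tilde\cG_L$, and write $\tilde m_i$ for the mean of $\tilde\cG_i$. Let $\cG_0$ be the trivial $\sigma$-field flattened by Lemma~\ref{lem:flat} with $\bar s=\kappa$.

To pass from $\cG_i$ to $\tilde\cG_i$, measure the coefficients of $J(m_i;\cdot)$ separately in each source. If $i\ge1$, also reveal the two items left pending below. Then flatten with $\bar s=\kappa$.

To pass from $\tilde\cG_i$ to $\cG_{i+1}$, define $\cF_0=\tilde\cG_i$. Let $\cF_1$ adjoin $U$, and let $\cF_{t+1}$ adjoin the answer to the algorithm's $t$-th measurement, for $1\le t\le N$. Some of these may be known already. Note that $\cF_{N+1}$ determines $X$. Put $s=\kappa^2$ and $D=X-\tilde m_i$. Take a fresh channel of strength $s$ and recenter it as $Y=\sqrt{sd}\,D+Z$. Its density given $\cF_t$, relative to the standard Gaussian, is
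\[
\Lambda_t(y)=\E\big[\exp\big(\sqrt{sd}\,\ip yD-sd|D|^2/2\big)\,\big|\,\cF_t\big].
\]
Let $\tau$ be the first $t\ge1$ with $\log\Lambda_t(Y)\ge\alpha sd/4$, or $N+1$ if there is none. Let $\cG_{i+1}$ be generated by $\tau$, the data in $\cF_{\tau-1}$, and a flattening channel $Y'$ from Lemma~\ref{lem:flat} with $\bar s=\kappa^3$. The pending items are $Y$ and the datum that leads from $\cF_{\tau-1}$ to $\cF_\tau$.

All advice is a function of $U$, of $O(L)$ channels of strength at most $\kappa$, and of the $L$ times $\tau$. A channel of strength $s$ carries at most $sd/2$ nats. So the total information about $\theta$ is $O(L\kappa d+L\log(N+1))=O(\kappa d)$, and all these $\sigma$-fields are experiments. Their projections act separately on the two sources, and have rank at most $N_\nu+O(d^{k_\nu})=O(\epsilon d^{k_\nu+1})$ in source $\nu$. Property (ii) holds by construction.

\emph{Step 1: $|m_{i+1}-\tilde m_i|^2\le\alpha$ with high probability.} Let $v(u)$ be the mean square movement of $\tilde m_i$ caused by a channel of strength $u$. The I--MMSE identity \citep{gsv} states that $I(X;Y\mid\cF_0)=\frac d2\int_0^s(\E|D|^2-v(u))\,du$. With Lemma~\ref{lem:flat}, this gives
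\[
\E\log\Lambda_0(Y)=\frac{sd}2\E|D|^2-I(X;Y\mid\cF_0)=\frac d2\int_0^sv(u)\,du\le\frac{p_0s^2d}{4\kappa}=o(sd).
\]
The negative part of $\log\Lambda_0(Y)$ has mean at most one, so $\log\Lambda_0(Y)=o_P(sd)$. Together with the definition of $\tau$, this shows that with high probability
\begin{equation}\label{eq:before}
\log\Lambda_{\tau-1}(Y)\le\alpha sd/4 .
\end{equation}

On $\{\tau=t+1\}$, the increment $u=m_{i+1}-\tilde m_i$ equals a vector $u_t$ that is determined by $(\cF_t,Y')$ and has norm at most $2$. Let $\ell_t=\exp(\sqrt{sd}\,\ip Y{u_t}-sd|u_t|^2/2)$. The vector $Z$ is independent of all the $u_t$, so $\max_t|\ip Z{u_t}|=O_P(\sqrt{\log d})$. Flatness of $\cG_{i+1}$ gives $\ip Du=|u|^2+o_P(1)$. Since $sd\gg\log d$,
\begin{equation}\label{eq:ell}
\log\ell_{\tau-1}=sd\,\big(|u|^2/2+o_P(1)\big).
\end{equation}

Let $\Lambda'$ be the density of $Y'$ given $X$ relative to the standard Gaussian, evaluated at $Y'$. Then $\log\Lambda'=O_P(\kappa^3d)=o_P(sd)$. Reweighting the probability measure by $1/\Lambda'$ makes $Y'$ independent of $(\cF_t,Y)$ and preserves the law of $(\cF_t,Y)$. As a function of $Y$, $\ell_t$ is a probability density relative to the standard Gaussian. Hence $\E[\ell_t/(\Lambda_t(Y)\Lambda')]=1$ for every $t$. Markov's inequality and a union bound give $\log\ell_t\le\log\Lambda_t(Y)+o_P(sd)$ simultaneously for all $t$. With \eqref{eq:before} and \eqref{eq:ell}, we obtain $|u|^2\le\alpha/2+o_P(1)$.

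\emph{Step 2: proof of (iii).} The projection $\tilde P_i$ of $\tilde\cG_i$ is $\cG_i$-measurable. Indeed, its new measurement vectors are those for $J(m_i;\cdot)$ and at most one pending vector, which is determined by the data in $\cF_{\tau-1}$. Let $\delta=\tilde m_i-m_i$ and write $\Rem(m_i;\delta)=\ip\theta{\Psi(m_i,\delta)}$. In source $\nu$, $\Psi$ is a sum over $j>k_\nu$ of bounded $\cG_i$-measurable linear images of $\delta^{\otimes j}$. The rank of $\tilde P_i$ in that source is $O(\epsilon d^j)$. So $\E|\tilde P_i\Psi|^2$ is tiny by Lemma~\ref{lem:incr}. Lemma~\ref{lem:step}(i), applied to $\tilde\cG_i$, gives $\Rem(m_i;\delta)=o_P(\sqrt d)$. Step 1 and the Lipschitz bound from (F1) now give (iii).

\emph{Step 3: proof of (i).} The time $\tau$ is a stopping time for the filtration generated by $(\cF_t,Y)$. Bayes' formula therefore gives
\[
\hat D\triangleq\E[D\mid\tau,\cF_\tau,Y]=\nabla\log\Lambda_\tau(Y)/\sqrt{sd}.
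\]
Each $\log\Lambda_t$ is convex, so
\[
\log\Lambda_\tau(Y)\le\log\Lambda_\tau(Z)+\ip{Y-Z}{\nabla\log\Lambda_\tau(Y)}\le\log\Lambda_\tau(Z)+2sd\,|\hat D| .
\]
Since $Z$ is independent of $\cF_t$, we have $\E\Lambda_t(Z)=1$, and so $\max_t\log\Lambda_t(Z)\le O_P(\log d)$. Thus $|\hat D|\ge\alpha/8-o_P(1)$ whenever the threshold is crossed. Also $\log\Lambda_{N+1}(Y)=sd(|D|^2/2+o_P(1))$. So the threshold is crossed on $\{|D|^2>\alpha\}$, up to an event of vanishing probability. As $\tilde\cG_{i+1}$ contains $(\tau,\cF_\tau,Y)$,
\[
\E|\tilde m_{i+1}-\tilde m_i|^2\ge\E|\hat D|^2\ge(\alpha/8)^2\,\PP(|X-\tilde m_i|^2>\alpha)-o(1).
\]
The left sides sum to at most one. For some $i<L$ the probability is therefore at most $\alpha/4+o(1)$, and then $\E|X-m_L|^2\le\E|X-\tilde m_i|^2\le2\alpha+o(1)$.

Finally, a uniform unit vector is sub-Gaussian with variance proxy $1/d$. The Donsker--Varadhan inequality gives $\E|m_0|^2=\E\ip X{m_0}\le\sqrt{2I(X;\cG_0)/d}\le\sqrt\kappa$.
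\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

\begin{proof}
Take the path from Lemma~\ref{lem:chain}. By Lemma~\ref{lem:incr}, $\ip{m_i}{m_j-m_i}=o_P(1)$ for $i<j$. So there are random numbers $0=q_0\le\dots\le q_L\le1$ with
\[
|m_i|^2=q_i+o_P(1),\qquad|m_j-m_i|^2=q_j-q_i+o_P(1).
\]
Define $\Delta_i$ and $H_i$ from these numbers, and let $F_i=f(m_i)/\sqrt d$. Then $F_0=o_P(1)$. We claim that, for $i<j$ and $\Delta=q_j-q_i$,
\begin{align}
F_{i+1}-F_i&\le G(H_ir+\zeta_{q_i},\Delta_i)+C\sqrt\alpha+o_P(1),\label{eq:long}\\
F_j-F_i&\le\sqrt{\Delta(H_i+\xi''(q_i)\Delta)}+C\Delta^{3/2}+o_P(1).\label{eq:block}
\end{align}

For $i\ge1$, use \eqref{eq:split} with $a=m_{i-1}$, $b=m_i-m_{i-1}$ and $y=m_j-m_i$. The gradient in its first term is $\cG_i$-measurable by Lemma~\ref{lem:chain}(ii), and has norm $O_P(\sqrt d)$. So that term is $o_P(\sqrt d)$ by Lemma~\ref{lem:incr}. For \eqref{eq:long}, apply Lemma~\ref{lem:step}(ii) and \eqref{eq:cov} to $\Gamma+J_{\ge2}$, and Lemma~\ref{lem:chain}(iii) to the remainder. For \eqref{eq:block}, apply Lemma~\ref{lem:step}(ii) and (F5) to $\Gamma+f_2(m_i;\cdot)$, whose mixture is $H_ir+\xi''(q_i)r^2/2$. Bound the terms of degree three and higher by (F1). For $i=0$, use the whole linear term in place of $\Gamma$. Its variance is $\xi'(0)+o_P(1)$.

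The rest of the argument is deterministic. Fix an integer $\lambda\ge2$. Choose $b\in\{\lambda^{-1},\dots,\lambda^{-\lambda}\}$ so that the steps with $\Delta_i\in(b/\lambda,b]$ have total length at most $1/\lambda$. Call a step \emph{long} if $\Delta_i>b$. Cut each maximal run of other steps into \emph{blocks} of total length at most $2b$, so that all but the last block of a run have length at least $b$. There are at most $1/b$ long steps and at most $3/b$ blocks. The final steps of the blocks therefore have total length at most $(3/b)(b/\lambda)+1/\lambda=4/\lambda$.

Apply \eqref{eq:long} to the long steps and \eqref{eq:block} to the blocks. The error terms sum to at most $C\lambda^\lambda\sqrt\alpha+C\lambda^{-1/2}+o_P(1)$. Whenever a long step or a block directly follows a block, replace its field $H_i$ by zero. For a piece of length $\Delta$ this costs at most $\sqrt{H_i\Delta}$, by (F4). Since $H_i\le C\Delta_{i-1}$, Cauchy--Schwarz bounds the total cost by $C\lambda^{-1/2}$.

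Now discard the blocks of length zero. Subdivide every other block by Lemma~\ref{lem:refine} with $c=\xi''(q_i)+H_i/\Delta$, which is allowed because $\xi'$ is convex. The subdivision has value at least $\sqrt{\Delta(H_i+\xi''(q_i)\Delta)}$, up to an arbitrarily small error. Append $[q_L,1]$ if it is nontrivial. We obtain a partition of $[0,1]$. Each field that we retained is its true field in this partition, and each field that we set to zero is at most its true field. Hence
\[
F_L\le V+C\lambda^{-1/2}+C\lambda^\lambda\sqrt\alpha+o_P(1).
\]
With high probability $|f(X)-f(m_L)|\le C\sqrt d\,|X-m_L|$, and $\E|X-m_L|^2\le2\alpha+o(1)$. Let $d\to\infty$, then $\alpha\to0$, then $\lambda\to\infty$. This gives $f(X)\le(V+o_P(1))\sqrt d$. The bound in expectation follows from (F2).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:lower}

\subsection{Estimating Taylor Coefficients}

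\begin{lemma}[Estimation]\label{lem:est}
Fix $q<1$ and $j\ge1$. Let $E$ be a deterministic subspace of bounded codimension, and let $m\perp E$ satisfy $|m|^2=q$. For each $M$ there are unit vectors $u_1,\dots,u_M\in E$, not depending on $j$, with the following property. Let $\hat f_j$ be the posterior mean of $f_j(m;\cdot)$ given noisy values at the points $m+\sqrt{1-q}\,u_a$. If $M\gg d^j$, then for every fixed $\varepsilon>0$,
\[
\PP\Big(\sup_{y\in E,\,|y|^2\le1-q}|\hat f_j(y)-f_j(m;y)|>\varepsilon\sqrt d\Big)\le e^{-\omega(d)}.
\]
The same holds for $f^{\ML}$.
\end{lemma}

\begin{proof}
Write $F(u)=f(m+\sqrt{1-q}\,u)=\ip\theta{\varphi(u)}$, where $|\varphi(u)|=1$. Let $\Sigma=\E_u\varphi(u)\varphi(u)^\top$ for a uniform unit vector $u\in E$.

\emph{The design.} We choose points so that $A_t=I+\sum_{a\le t}\varphi(u_a)\varphi(u_a)^\top-t\Sigma/3$ is positive definite and satisfies $\tr(A_t^{-1}\Sigma)\le1$. This holds for $t=0$. If it holds for $t$, then $\Sigma\preceq A_t$, so $B=A_t-\Sigma/3\succeq\frac23A_t$. Put $b=\tr(B^{-1}\Sigma B^{-1}\Sigma)$. The resolvent identity gives $\tr(B^{-1}\Sigma)\le\tr(A_t^{-1}\Sigma)+b/3$. Adding $\varphi\varphi^\top$ to $B$ lowers this trace by
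\[
\frac{\varphi^\top B^{-1}\Sigma B^{-1}\varphi}{1+\varphi^\top B^{-1}\varphi}.
\]
For uniform $u$, the numerator has mean $b$ and the denominator has mean at most $5/2$. So some $u$ lowers the trace by at least $b/3$, and the induction continues.

It follows that the posterior precision of $\theta$ is at least $c(I+M\Sigma)$, where $c>0$ depends only on the noise level. Hence, for any weight function $h$, the posterior variance of $\E_u[h(u)F(u)]$ is at most $\E_uh(u)^2/(cM)$.

\emph{Pointwise error.} Let $\Pi_j$ project onto the spherical harmonics of degree $j$ in $E$. Then $\Pi_jF(y)$ has the form above, and $\E_uh^2$ is the dimension of that space, which is $O(d^j)$. So its posterior variance is $o(1)$, uniformly in unit vectors $y$.

Write $F=\sum_pF_p$ as a sum of independent homogeneous terms with kernels $b_p\ip u{u'}^p$, where $\sum_pb_p=1$. Let $\beta_{p,j}$ be the fraction of the variance of $F_p$ that lies in harmonic degree $j$. These are the coefficients of $t^p$ in the Gegenbauer polynomials normalized to equal one at $t=1$. The polynomial of degree $p$ converges to $t^p$ coefficientwise as $d\to\infty$, so $\beta_{p,p}\to1$. By dominated convergence,
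\[
\operatorname{Var}\big(\Pi_jF(y)-F_j(y)\big)=b_j(1-\beta_{j,j})+\sum_{p\ne j}b_p\beta_{p,j}\to0 .
\]
Thus the posterior variance of $F_j(y)$ is $o(1)$, uniformly in $y$.

\emph{Uniform error.} The error is a centered Gaussian homogeneous polynomial of degree $j$. By polarization, its supremum on the sphere is at most twice its maximum on a net of size $C_j^d$. A union bound completes the proof.
\end{proof}

\subsection{A Superexponential Lower Tail}

The nonlinear part of $J(m_i;\cdot)$ is correlated with the choice of $m_i$. The next lemma shows that this does no harm.

\begin{lemma}[Robust ground state]\label{lem:robust}
Let $Z$ be a GP on $\R^d$ whose mixture $\zeta$ is a polynomial with $\zeta(0)=\zeta'(0)=0$. Let $\gamma$ be an independent standard Gaussian vector. For fixed $H\ge0$ and $\Delta,C,\varepsilon>0$, the following holds with probability $1-e^{-\omega(d)}$ over $Z$:
\[
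\inf_{|v|\le C\sqrt d}\ \E_\gamma\max_{|y|^2=\Delta}\big[Z(y)+\ip{v+\sqrt H\gamma}y\big]\ge\sqrt d\,\big(G(Hr+\zeta,\Delta)-\varepsilon\big).
\]
\end{lemma}

\begin{proof}
By scaling, assume $\Delta=1$. The case $H=0$ follows from the case of small $H>0$, because the left side changes by at most $\sqrt{Hd}$. So let $H>0$, and put $\zeta^{[q]}(r)=\zeta(q+r)-\zeta(q)-\zeta'(q)r$.

\emph{Step 1.} We show that, for $0<q\le1$,
\begin{equation}\label{eq:strict}
G(\zeta,q)+G(Hr+\zeta^{[q]},1-q)<G(Hr+\zeta,1).
\end{equation}
If $\zeta$ is quadratic or zero, this follows from (F5) and the strict Cauchy--Schwarz inequality. Otherwise $\zeta''$ is strictly increasing. Let $\phi$ be a minimizer for the right side. Using its two restrictions as test functions bounds the left side by the right side minus $H(\phi(0)-\phi(q))/2$.

So if \eqref{eq:strict} fails, $\phi$ equals a constant $c$ on $[0,q]$, and this constant is a minimizer for $G(\zeta,q)$. Varying $c$ shows that $\zeta''$ has average $c^{-2}$ on $[0,q]$. Then the admissible perturbation $c+t(q-r)$, $t\ge0$, has derivative $\frac12\int_0^q(\zeta''(r)-c^{-2})(q-r)\,dr<0$ at $t=0$. This is a contradiction.

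\emph{Step 2.} Let $X$ be a measurable maximizer of $Z(y)+\sqrt H\ip\gamma y$ on the unit sphere. We use Lemmas~\ref{lem:flat}--\ref{lem:step} with $\epsilon=d^{-1/2}$ and $\theta=(\gamma,\theta_Z)$, where $\theta_Z$ collects the coefficients of $Z$. Let $\cG$ be the experiment that measures all of $\theta_Z$ and is then flattened. Let $m$ be its mean, $q=|m|^2$ and $\delta=X-m$. The maximum is the sum of four terms:
\[
Z(m),\qquad\sqrt H\ip\gamma m,\qquad\ip{\nabla Z(m)}\delta,\qquad\sqrt H\ip\gamma\delta+Z(m+\delta)-Z(m)-\ip{\nabla Z(m)}\delta .
\]
After division by $\sqrt d$, and up to $o_P(1)$, the first is at most $G(\zeta,q)$ by (F4). The second vanishes by Lemma~\ref{lem:step}(i), and the third by Lemma~\ref{lem:incr}. The fourth is at most $G(Hr+\zeta^{[q]},1-q)$ by Lemma~\ref{lem:step}(ii). Their sum is $G(Hr+\zeta,1)$ by (F3). So \eqref{eq:strict} and continuity force $q=o_P(1)$. By \eqref{eq:mom} and Jensen's inequality, $|\E[X^{\otimes j}\mid\theta_Z]|=o_P(1)$ for each $j\ge1$.

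\emph{Step 3.} There is therefore a set $\mathcal A$ of values of $\theta_Z$, with probability at least $1/2$, on which two things hold uniformly. The expected maximum over $\gamma$ is $\sqrt d\,(G(Hr+\zeta,1)+o(1))$, and $|\E_\gamma X^{\otimes j}|=o(1)$ for all relevant $j$.

Fix $C'$ and take any coefficients within $C'\sqrt d$ of a point of $\mathcal A$. Evaluate the new process, with any added field $|v|\le C\sqrt d$, at the maximizer $X$ belonging to that point. The expectation over $\gamma$ changes by $o(\sqrt d)$. So the claimed inequality holds on the $C'\sqrt d$-neighborhood of $\mathcal A$ for large $d$. By Gaussian isoperimetry, the complement of this neighborhood has probability at most $e^{-C'^2d/2}$, and $C'$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

\begin{proof}
Fix a partition with value $V_0$, and fix $\varepsilon>0$. We may assume $k'<\infty$. Indeed, replacing $k'=\infty$ by a large finite order truncates each $\zeta_{q_i}$ and increases each $H_i$, so it loses arbitrarily little value. Choose $d^k\ll M\ll T$ and, if $k'>k$, choose $d^{k'}\ll M'\ll n$. Write $J_i$ for the restriction of $J(m_i;\cdot)$ to $E_i$. Let $\mathcal B$ be the event in (F1). Since $q_i<1$, on $\mathcal B$ every $J_i$ has supremum and Lipschitz constant at most $C\sqrt d$ on the unit ball, whatever the path.

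We compare three laws for the path. Under $\PP_0$, each $\delta_i$ is uniform on $S_i$. Under $\PP_1$, it has density proportional to $e^{\beta\sqrt dJ_i}$. Under $\PP_2$, the law of Algorithm~\ref{alg}, it has density proportional to $e^{\beta\sqrt d\hat J_i}$. On $\mathcal B$ we have $d\PP_1/d\PP_0\le e^{O(d)}$.

\emph{The ideal path.} Under $\PP_0$, the path is independent of $\theta$. So the nonlinear part of $J_i$ satisfies the conclusion of Lemma~\ref{lem:robust}, with parameters $(\zeta_{q_i},H_i,\Delta_i)$, except with probability $e^{-\omega(d)}$. By the density bound, the same holds on $\mathcal B$ under $\PP_1$.

The path under $\PP_1$ is generated by adaptive linear measurements. Conditionally on their answers, the component of $\theta$ orthogonal to the measurement vectors is standard Gaussian. In source $\nu$, the words defining $J_0,\dots,J_{i-1}$ have at most $k_\nu$ letters that are not orthogonal to $E_{i-1}$. The words of $\Gamma(m_{i-1},\delta_{i-1};y)$, for $y\in E_i$, have more than $k_\nu$ letters in $E_{i-1}$. They are therefore orthogonal to the earlier words. They have exactly one letter in $E_i$ and all others in $E_i^\perp$, so they are also orthogonal to the words of the nonlinear part of $J_i$.

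Given the past and that nonlinear part, \eqref{eq:split} and \eqref{eq:cov} thus show that the linear part of $J_i$ is $\ip{v+\sqrt{H_i}\gamma}y$. Here $v$ is known, $|v|\le C\sqrt d$ on $\mathcal B$, and $\gamma$ is standard Gaussian in $E_i$. For $i=0$ this holds with $v=0$. Lemma~\ref{lem:robust} and Gaussian concentration in $\gamma$ give
\[
\max_{S_i}J_i\ge\sqrt d\,\big(G(H_ir+\zeta_{q_i},\Delta_i)-2\varepsilon\big)
\]
except with probability $e^{-cd}$, for some $c>0$.

On $\mathcal B$, the points of $S_i$ where $J_i$ is within $\varepsilon\sqrt d/2$ of its maximum have uniform measure at least $e^{-C'd}$, with $C'$ independent of $\beta$. For a large fixed $\beta$, it follows that $J_i(\delta_i)\ge\max_{S_i}J_i-\varepsilon\sqrt d$ except with probability $e^{-d}$. The words of $\Rem(m_i;\delta_i)$ are orthogonal to those of $J_0,\dots,J_i$. So this remainder is conditionally a centered Gaussian of variance at most one. Also $f(0)$ is Gaussian with variance at most one. Summing over the steps, and decreasing $c$ if needed,
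\begin{equation}\label{eq:ideal}
\PP_1\big(f(m_L)<\sqrt d\,(V_0-5L\varepsilon)\big)\le e^{-cd}.
\end{equation}

\emph{The actual path.} Let $\varepsilon'=c/(4L\beta)$, and let $\mathcal E_i$ be the event $\sup_{S_i}|\hat J_i-J_i|\le\varepsilon'\sqrt d$. Lemma~\ref{lem:est} gives $\PP_0(\mathcal E_i^c)\le e^{-\omega(d)}$. On $\mathcal B\cap\bigcap_{j<i}\mathcal E_j$, the first $i$ steps have density at most $e^{O(d)}$ under $\PP_2$ relative to $\PP_0$. By induction on $i$, all the $\mathcal E_i$ hold with high probability under $\PP_2$. On their intersection, $d\PP_2/d\PP_1\le e^{2L\beta\varepsilon'd}=e^{cd/2}$. So the event in \eqref{eq:ideal} has vanishing probability under $\PP_2$. By (F2), $\liminf\E f(\hat x)/\sqrt d\ge V_0-5L\varepsilon$. This shows that $V\le\OPT<\infty$ and proves (b).

\emph{Cumulative regret.} For the lower bound, apply (a) to the algorithm that outputs $x_t$ for a uniformly random $t\le T$. For the upper bound, Algorithm~\ref{alg} explores for $o(T)$ rounds, and each has expected regret $O(\sqrt d)$ by (F2).
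\end{proof}

\section{Proofs of the Corollaries}\label{app:cor}

Let $\phi_\star$ equal $\sqrt{q_\star/\xi'(q_\star)}$ on $[0,q_\star)$ and $(\xi'')^{-1/2}$ on $(q_\star,1)$. If $0<q_\star<1$, then $\xi''(q_\star)=\xi'(q_\star)/q_\star$. So $\phi_\star$ extends to a continuous nonincreasing function, and, with the convention $0\cdot\infty=0$,
\begin{equation}\label{eq:algdual}
2\ALG=\xi'(0)\phi_\star(0)+\int_0^1\big(\xi''\phi_\star+1/\phi_\star\big).
\end{equation}
Write $G_i$ for the $i$-th summand of \eqref{eq:V}.

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
Monotonicity follows from Theorem~\ref{thm:main}. Extra queries can be ignored, and a prediction can be degraded by mixing it with an independent GP. The one-step partition shows that $V_{k,k'}\to\OPT$.

Now let $k'\le2$. Apply Lemma~\ref{lem:refine} on $[0,q_\star]$ with $H=\xi'(0)$ and $c=\xi'(q_\star)/q_\star$. Apply it on short intervals $[q,q']$ covering $[q_\star,1]$ with $H=0$ and $c=\xi''(q)$. This gives $V\ge\ALG$.

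Conversely, by (F5), a partition has value $\int_0^1\sqrt{c(q)}\,dq$, where $c=H_i/\Delta_i+\omega_2\xi''(q_i)$ on step $i$. Induction gives $\int_0^{q_i}c=\xi'(q_i)-H_i$ for $i<L$. Since $\xi'$ is convex, $\int_0^qc\le\xi'(q)$ for all $q$. As $\phi_\star$ is nonincreasing, $\int c\,\phi_\star\le\xi'(0)\phi_\star(0)+\int\xi''\phi_\star$. The inequality $2\sqrt c\le c\phi_\star+1/\phi_\star$ and \eqref{eq:algdual} give $V\le\ALG$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:se}]
Put $\lambda=\ell^{-2}$. Then $\xi^{(j)}=\lambda^j\xi$ and $q_\star=\min(1,1/\lambda)$, which gives both formulas for $\ALG$. A constant test function gives $\OPT\le\sqrt\lambda$, and (i) follows.

(ii) Let $\phi$ be a minimizer for $G(\xi,1)$. If it were constant, it would equal $\xi'(1)^{-1/2}$. Since $\xi''(1)>\xi'(1)$, subtracting a small multiple of $(q-a)_+$ with $a$ close to one would then lower the functional. So $\phi$ is not constant. By concavity there is $\bar q<1$ such that $\phi$ is strictly decreasing on $[\bar q,1]$.

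On step $i$, let $D_i(q)=\xi''(q)-\zeta_{q_i}''(q-q_i)$. Then $H_{i+1}=\int_{q_i}^{q_{i+1}}D_i$. Because $\omega_{k+1}<1$, we have $D_i(q)\ge c(q-q_i)^{k-1}$ with $c>0$. Testing each step with the restriction of $\phi$ gives, for every $j\le L$,
\begin{equation}\label{eq:loss}
2\sum_{i<j}G_i\le\xi'(0)\phi(0)+\int_0^{q_j}\Big(\xi''\phi+\frac1\phi\Big)-\sum_{i<j}\int_{q_i}^{q_{i+1}}D_i(q)\big(\phi(q)-\phi(q_{i+1})\big)dq .
\end{equation}
Suppose that the values of some partitions tend to $\OPT$. Taking $j=L$ shows that the last sum tends to zero. Hence the longest intersection of a step with $[\bar q,1]$ tends to zero. Let $j$ be the least index with $q_{j-1}\ge\bar q$. Then $q_j\to\bar q$ and $H_j\to0$.

Test each step $i\ge j$ with the constant $\xi''(q_i)^{-1/2}$. These constants decrease in $i$, and $\zeta_{q_i}'(\Delta_i)+H_{i+1}=\xi'(q_{i+1})-\xi'(q_i)$. So $\sum_{i\ge j}G_i\le\int_{\bar q}^1\sqrt{\xi''}+o(1)$. Combining this with \eqref{eq:loss} yields
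\[
\int_{\bar q}^1\big(\xi''\phi+1/\phi-2\sqrt{\xi''}\big)\le0 .
\]
Thus $\phi=(\xi'')^{-1/2}$ on $[\bar q,1]$. That function is strictly convex, which contradicts the concavity of $\phi$.

(iii) The one-step partition gives $V_{k,\infty}(\rho)\ge|\rho|\OPT$. By (ii), this exceeds $\ALG$ for $|\rho|$ near one. By monotonicity, it remains to show that $V_{2,\infty}(\rho)\le\ALG$ for small $|\rho|$.

Let $k=2$. On step $i$, put $\psi(r)=\xi'(q_i+r)-\xi'(q_i)-\xi''(q_i)r$. Then $\zeta_{q_i}'(r)=\xi''(q_i)r+\rho^2\psi(r)$ and $H_{i+1}=(1-\rho^2)\psi(\Delta_i)$. Test the step with the constant $c_i$ equal to the average of $\phi_\star$ over it. Jensen's inequality gives
\[
2G_i\le H_i\phi_\star(q_i)+\rho^2\psi(\Delta_i)c_i+\int_{q_i}^{q_{i+1}}\big(\xi''(q_i)\phi_\star+1/\phi_\star\big).
\]
Let $u(r)=\phi_\star(q_i+r)-\phi_\star(q_{i+1})$. Summing over $i$ and comparing with \eqref{eq:algdual}, it suffices to show on each step that
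\[
\rho^2\psi(\Delta_i)\,u(0)\le\int_0^{\Delta_i}\psi'(r)u(r)\,dr .
\]
The right side is at least $\psi(\Delta_i/2)u(\Delta_i/2)$. As $\xi'''$ varies by a factor of at most $e^\lambda$, we have $\psi(\Delta_i/2)\ge e^{-\lambda}\psi(\Delta_i)/4$. Also $|\phi_\star'(q')|\ge e^{-\lambda/2}|\phi_\star'(q)|$ for almost all $q<q'$, so $u(\Delta_i/2)\ge e^{-\lambda/2}u(0)/2$. The inequality therefore holds when $\rho^2\le e^{-3\lambda/2}/8$.
\end{proof}

\section{Useful Formulas}\label{app:formulas}

\paragraph{(F1) Tensor norms.} For large $d$, with probability at least $1-e^{-d}$,
\[
|\ip{\theta_p^\nu}{x_1\otimes\dots\otimes x_p}|\le3p\sqrt d\,|x_1|\cdots|x_p|\qquad\text{for all }\nu,\ p\ge1\text{ and }x_1,\dots,x_p .
\]
Indeed, the Sudakov--Fernique inequality bounds the expected supremum over unit vectors by $p\sqrt d$. Gaussian concentration and a union bound give the claim.

\paragraph{(F2) Truncation.} Let $f_{>p}$ be the part of $f$ of degree above $p$, and let $v_p=\sum_{j>p}a_j$. By Assumption~\ref{ass}, the covering numbers of its canonical metric are at most $(C/t)^{Cd}$. Dudley's bound gives
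\[
\E\sup_{\mathcal X}|f_{>p}|\le C\sqrt d\int_0^{2\sqrt{v_p}}\sqrt{\log(C/t)}\,dt ,
\]
and the integral tends to zero as $p\to\infty$. The same bound and Gaussian concentration show that $\sup_{\mathcal X}|f|/\sqrt d$ is bounded in $L^2$.

\paragraph{(F3) The ground state.} We use the following theorem of \citet{chensen}; see also \citet{jt}. Let $\chi$ be a nonconstant mixture that is a polynomial or an entire function, let $\Delta>0$, and let $Z$ be a centered GP on $\R^d$ with kernel $\chi(\ip y{y'})$. Then the infimum in \eqref{eq:G} is attained, and $d^{-1/2}\max_{|y|^2=\Delta}Z(y)$ converges to it in probability and in $L^1$. Their statement has $\Delta=1$, a deterministic external field, and $\phi(r)=\phi(0)-\int_0^r\alpha$ with $\alpha$ nonnegative and nondecreasing. Our form follows by scaling and rotation invariance. By (F2), it agrees with the definition of $G$ by truncation.

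\paragraph{(F4) Uniformity.} For mixtures $\chi=\sum_j\chi_jr^j$ of bounded degree, (F1) shows that the normalized maximum in (F3) is Lipschitz in $(\sqrt{\chi_j\Delta^j})_j$. So $G$ is continuous, and the convergence is uniform over bounded coefficients and radii. By \eqref{eq:G}, $G$ is nondecreasing in each coefficient. Bounding the maximum of a sum by the sum of the maxima gives $G(Hr+\chi,\Delta)\le G(\chi,\Delta)+\sqrt{H\Delta}$.

\paragraph{(F5) Explicit bounds.} If $\chi$ is a polynomial mixture and $cr\le\chi'(r)$ on $[0,\Delta]$, then $G(\chi,\Delta)\ge\sqrt c\,\Delta$. Indeed, for nonincreasing $\phi$, integration by parts gives $\chi'(0)\phi(0)+\int\chi''\phi\ge c\int\phi$, and $c\phi+1/\phi\ge2\sqrt c$. Together with a constant test function, this gives
\[
G(Hr+br^2/2,\Delta)=\sqrt{\Delta(H+b\Delta)} .
\]

\begin{lemma}[Subdivision]\label{lem:refine}
Let $k'<\infty$, $0\le q<q'\le1$ and $H,c\ge0$. Suppose that $cr\le H+\xi'(q+r)-\xi'(q)$ for $0\le r\le q'-q$. Consider partitions of $[q,q']$ whose first step has field $H$, with the later fields given by \eqref{eq:zeta}. The supremum of their values is at least $\sqrt c\,(q'-q)$.
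\end{lemma}

\begin{proof}
Assume $c>0$. Raise the first field to $H+\mu$, with $\mu>0$. By (F4), this changes any value by at most $\sqrt\mu$. Starting from $q_0=q$, take each step as long as possible subject to $q_{i+1}\le q'$ and $cr\le H_i+\zeta_{q_i}'(r)$ on $[0,\Delta_i]$. By (F5), the step has value at least $\sqrt c\,\Delta_i$.

If a step ends before $q'$, then $c\Delta_i=H_i+\zeta_{q_i}'(\Delta_i)$. By \eqref{eq:zeta} and induction,
\[
H_i=\mu+H+\xi'(q_i)-\xi'(q)-c(q_i-q)\ge\mu .
\]
So every step but the last has length at least $\mu/c$, and the partition is finite. Let $\mu\to0$.
\end{proof}

\end{document}
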